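# Learning with little mixing: the exact risk of least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the risk of the least-squares estimator in realizable time-series regression with sub-Gaussian martingale difference noise. Existing mixing-free results for general classes bound this risk from above, up to a constant factor, under a norm equivalence condition. Our main result is a nonasymptotic two-sided comparison with leading constant one. Up to a higher order term, the risk is that of least squares in Gaussian white noise at sample size $(1+o(1))T$. For convex classes, the two estimators can be coupled so that their distance is negligible against the rate of convergence. For classes of polynomial entropy, neither hypercontractivity nor star-shapedness is needed, and the mixing exponents we require are sharp when the noise acts on future covariates only through the observed ones. Classes of logarithmic entropy are covered under hypercontractivity of any order $\alpha>1$. As an application, one trajectory of a smooth nonlinear system gives asymptotically the same risk as independent samples.

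## 1 Introduction

Suppose that a learner observes $T$ consecutive pairs from the time series
$$Y_t=f_\star(X_t)+W_t,\qquad t=0,\dots,T-1,\tag{1.1}$$
and computes the least-squares estimator (LSE) $\widehat f$ over a class $\mathscr F$ containing $f_\star$. How much does dependence among the covariates cost?

Ziemann and Tu [27] showed that it can cost very little. Let $\mathscr F_\star=\mathscr F-f_\star$ be star-shaped and $B$-bounded. Let $\mathscr F_r$ be an $r/\sqrt8$-net, in the supremum norm, of its $L^2$ sphere of radius $r$. Assume that $\mathscr F_r$ is *$(C,\alpha)$-hypercontractive*, meaning $\|g\|_{L^4}^4\le C\|g\|_{L^2}^{2\alpha}$ for all its elements. Their Theorem 4.1 states that
$$\mathbf E\|\widehat f-f_\star\|_{L^2}^2\le 8\,\mathbf E\mathsf M_T(\mathscr F_\star)+r^2+B^2|\mathscr F_r|\exp\Big(-\frac{Tr^{4-2\alpha}}{8C\|\Gamma\|_{\sf op}^2}\Big).\tag{1.2}$$
Here $\mathsf M_T(\mathscr F_\star)=\sup_{g\in\mathscr F_\star}\frac1T\sum_t(4\langle W_t,g(X_t)\rangle-|g(X_t)|^2)$, and $\Gamma$ is the dependency matrix of Samson [19]. For sub-Gaussian noise, chaining bounds $\mathbf E\mathsf M_T$ by the familiar iid rate.

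This shows that dependent and independent data obey the same upper bound. It does not show that their risks are close. The simulations in [27, Figure 2] suggest that they are: the ratio of the two risks appears to tend to one. We prove a general theorem of this kind.

**Contributions.** Let $R(n)$ be the risk of least squares over $\mathscr F$ in a Gaussian white noise model with sample size $n$. It depends on (1.1) only through the laws of the individual observations, so it does not see their dependence. Informally, Theorem 4.1 states that for some $\varepsilon\to0$,
$$(1-\varepsilon)R\big((1+\varepsilon)T\big)\ \le\ \mathbf E\|\widehat f-f_\star\|_{L^2}^2\ \le\ (1+\varepsilon)R\big((1-\varepsilon)T\big),\tag{1.3}$$
up to higher order terms. For convex classes it also identifies the law of $\widehat f$ to first order.

Our measure of dependence is at most $4\|\Gamma\|_{\sf op}$, whereas (1.2) involves $\|\Gamma\|_{\sf op}^2$. It also accommodates $\beta$-mixing. Section 6 derives the convergence of the risk ratio to one, computes the exact risk over Sobolev ellipsoids, and shows that the mixing exponents are sharp. Section 7 treats nonlinear system identification.

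## 2 Related work

**Learning from dependent data.** Blocking [26] usually divides the sample size by the mixing time. The closest successor of (1.2) is due to Ziemann, Tu, Pappas and Matni [28]. They avoid this loss for stationary $\beta$-mixing data, even without realizability, provided that $\|g\|_{\Psi_p}\lesssim\|g\|_{L^2}^\eta$ on the class. Deb and Mukherjee [8] obtain iid rates under slow mixing for sufficiently rich classes. Both works give upper bounds up to constants.

Comparisons of empirical and population norms without a small-ball condition are known for independent data [18, 20] and for smoothed data [3]. Proposition 5.2 is a counterpart for mixing data.

**Exact risk and universality.** Chatterjee [6] characterizes the error of convex least squares in the Gaussian sequence model. Han [12] reduces regression with an iid Gaussian design to that model. Universality of high-dimensional empirical risk minimization is proved in [17], and for logistic regression with dependent data in [16]. The idea of reading the risk off a perturbed optimal value comes from this literature. Le Cam equivalence [4, 11] compares experiments under smoothness and likelihood assumptions, but does not by itself identify the risk of the LSE.

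**Gaussian approximation.** We use Lindeberg's method with a soft maximum, following [5]; see also [7]. For martingales in $\mathbb R^N$, Belloni and Oliveira [1] control the quadratic variation in the semidefinite order, which our assumptions do not provide. Su and Sun [21] control it entrywise and obtain Berry–Esseen bounds over rectangles. Such bounds need $\log N=o(T^{1/3})$ in the worst case. We compare only expected maxima, which permits larger $N$. The link between maxima with arbitrary offsets and optimal couplings goes back to Fernique, and was revived by Liu [15] and van Handel [24].

## 3 Problem formulation

The covariates take values in a standard Borel space $\mathsf X$, and $Y_t,W_t\in\mathbb R^{d_{\mathsf Y}}$. There is a filtration $(\mathcal A_t)_{t\ge-1}$ such that $X_t$ is $\mathcal A_{t-1}$-measurable and $W_t$ is $\mathcal A_t$-measurable. Stationarity is not assumed. We write $|\cdot|$ for the Euclidean norm and $c$ for universal constants.

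Let $\mu_t$ be the law of $X_t$, and put $\mu=\frac1T\sum_t\mu_t$ and $\widehat\mu=\frac1T\sum_t\delta_{X_t}$. The norms of $L^2(\mu)$ and $L^2(\widehat\mu)$ are $\|\cdot\|$ and $\|\cdot\|_T$. The LSE is any measurable minimizer $\widehat f$ of $\sum_t|Y_t-f(X_t)|^2$ over $\mathscr F$. As in [27], its risk is $\mathbf E\|\widehat f-f_\star\|^2$.

Let $\mathcal N_\infty(s)$ be the least size of an $s$-net of $\mathscr F_\star$, contained in $\mathscr F_\star$, in the supremum norm. Set
$$H(s)=\log\big(2\mathcal N_\infty(s)\big),\qquad J(s)=\int_0^s\sqrt{H(u)}\,du .$$
Two assumptions are in force throughout.

**Assumption 3.1.** The class $\mathscr F_\star$ is compact in the supremum norm and $B$-bounded, and $J(B)<\infty$.

**Assumption 3.2.** There are $\sigma>0$ and deterministic maps $\Sigma_t$, with $0\preceq\Sigma_t(x)\preceq\sigma^2I$, such that for all $t$ and $u$,
$$\mathbf E[e^{\langle u,W_t\rangle}\mid\mathcal A_{t-1}]\le e^{\sigma^2|u|^2/2},\qquad \mathbf E[W_tW_t^{\mathsf T}\mid\mathcal A_{t-1}]=\Sigma_t(X_t).$$

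Inequality (1.2) does not need Assumption 3.2, although [27] uses sub-Gaussianity to turn it into a rate. The covariance condition is what allows an exact constant. Any predictable covariance satisfies it once that covariance is appended to $X_t$. The mixing coefficients below then refer to the enlarged covariate.

## 4 Results

Section 4.1 defines the Gaussian benchmark and our measure of dependence. Section 4.2 states the main result and treats the two entropy regimes considered in [27].

### 4.1 The white noise risk and the mixing coefficients

**Definition 4.1 (White noise LSE).** Let $\xi$ be the centered Gaussian process, indexed by bounded measurable functions, with covariance
$$\mathbf E\,\xi(g)\xi(g')=\frac1T\sum_t\mathbf E\,g(X_t)^{\mathsf T}\Sigma_t(X_t)g'(X_t).$$
Take a version that is continuous on $\mathscr F_\star$. For $n>0$, let $\widehat g_n$ be a measurable maximizer of $2\xi(g)/\sqrt n-\|g\|^2$ over $\mathscr F_\star$. Define $\widehat f^{\,\sf wn}_n=f_\star+\widehat g_n$ and $R(n)=\mathbf E\|\widehat g_n\|^2$.

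If $\Sigma_t\equiv\sigma^2I$, this is least squares for $f_\star$ observed in white noise of level $\sigma/\sqrt n$ on $L^2(\mu)$.

**Definition 4.2 (Mixing coefficients).** Let $\mathcal X_i=\sigma(X_0,\dots,X_i)$. For $0\le i<j<T$, put $D_{ij}=\|\mathbf P(X_j\in\cdot\mid\mathcal X_i)-\mu_j\|_{\sf TV}$. For $1\le k\le T$, define
$$\tau_k=1+\max_i\ \operatorname{ess\,sup}\sum_{i<j<\min(i+k,T)}D_{ij},\qquad \beta_k=\max_i\mathbf ED_{i,i+k},$$
with $\beta_T=0$.

These coefficients involve only the covariates, and only one future covariate at a time. For comparison, the matrix $\Gamma$ in (1.2) is upper triangular with unit diagonal, and for $i<j$,
$$\Gamma_{ij}^2=2\sup_{A\in\mathcal X_i}\|\mathbf P(X_{j:T-1}\in\cdot\mid A)-\mathbf P(X_{j:T-1}\in\cdot)\|_{\sf TV}.$$

**Proposition 4.1.** Almost surely, $D_{ij}\le2\|\Gamma\|_{\sf op}^2/(j-i)^2$. Moreover, $\tau_k\le\min\{k,4\|\Gamma\|_{\sf op}\}$.

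Both corollaries in [27, Section 4] require $\|\Gamma\|_{\sf op}^2=O(T^b)$ for some $b<1$. For a fixed stationary Markov chain this forces $\tau_T=O(1)$, by the first inequality applied at horizon $j-i+1$.

We say that there is **no hidden feedback** if $\mathbf P(X_j\in\cdot\mid\mathcal A_{i-1})=\mathbf P(X_j\in\cdot\mid\mathcal X_i)$ for all $i<j$. With the natural filtration, this holds for dynamical systems, where $Y_t=X_{t+1}$. It also holds when the noise is independent of the covariates. Set $\nu=1$ if there is no hidden feedback, and $\nu=2$ otherwise.

### 4.2 Exact risk with little mixing

**Theorem 4.1.** Fix $\varepsilon\in(0,1)$, $0<\delta\le\theta\le B$ and $1\le k\le T$. For a sufficiently large universal constant $c$, put
$$\Delta=\frac c\varepsilon\left[\frac{\sigma J(\delta)}{\sqrt T}+\frac{\sigma^2H(\theta)}{\varepsilon^2T}+\sigma\theta\sqrt{\frac{H(\delta)}T}\left\{\Big(\frac{\tau_kH(\delta)^\nu}T\Big)^{1/10}+\sqrt{\beta_k}\right\}+\frac{\tau_kJ(B)^2}{\varepsilon^6T}+B^2\beta_k\right].$$
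Then
$$(1-\varepsilon)R\big((1+\varepsilon)T\big)-\Delta\ \le\ \mathbf E\|\widehat f-f_\star\|^2\ \le\ (1+\varepsilon)R\big((1-\varepsilon)T\big)+\Delta.\tag{4.1}$$
If $\mathscr F$ is convex, there is also a coupling of $\widehat f$ and $\widehat f^{\,\sf wn}_T$ such that
$$\mathbf E\|\widehat f-\widehat f^{\,\sf wn}_T\|^2\le\varepsilon^2R(T)+\Delta.\tag{4.2}$$

To relate this to (1.2), note that $R(T)\le\mathbf E\sup_g\{4\xi(g)/\sqrt T-\|g\|^2\}$, which is the Gaussian counterpart of $\mathbf E\mathsf M_T$. For a $d$-dimensional linear model with noise variance $\sigma^2$, eight times that quantity is $32\sigma^2d/T$, while $R(T)=\sigma^2d/T$.

With $\delta=\theta$, the first two terms of $\Delta$ form the usual chaining bound. They become negligible when $\delta$ is somewhat below the critical radius and $\theta$ is somewhat above it. The small factor in braces pays for separating the two scales.

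In asymptotic statements the model may vary with $T$. Implied constants depend only on $B$, $\sigma$, $d_{\mathsf Y}$ and the constants in the hypotheses.

**Corollary 4.1 (Polynomial entropy).** Suppose that $H(s)\le ps^{-q}$ for $s\le B$, where $q\in(0,2)$. Put
$$b=\frac q{2+q}\ \text{ if }\nu=1,\qquad b=\frac{\min(q,2-q)}{2+q}\ \text{ if }\nu=2.$$
Suppose that for some $a\in(0,1]$ and some $k=k(T)$,
$$\tau_k=O(T^{b-a}),\qquad\beta_k=O\big(T^{-\frac2{2+q}-a}\big).\tag{4.3}$$
Let $\gamma=a\min(q,2-q)/240$. Then the conclusions of Theorem 4.1 hold with
$$\varepsilon=T^{-\gamma},\qquad\Delta=O\big(T^{-\frac2{2+q}-\gamma}\big).$$

The remainder is polynomially smaller than the iid rate $T^{-2/(2+q)}$, and no hypercontractivity is assumed. When $\nu=1$, each of the following implies (4.3):

- $\beta_j=O(j^{-m})$ for some $m>2/q$. Take $k=\lceil T^{b-a}\rceil$ with $a$ small.
- $\max_i\operatorname{ess\,sup}D_{i,i+j}=O(j^{-m})$ for some $m>2/(2+q)$. Take $k=T$. These coefficients need not be summable.

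For smaller classes the remainder must be $o(1/T)$. Hypercontractivity provides this.

**Theorem 4.2 (Logarithmic entropy).** Suppose that $H(s)\le p\log^q(eB/s)$ for $s\le B$, where $q\ge1$, and that $\mathscr F_\star$ is $(C,\alpha)$-hypercontractive with $\alpha>1$. Suppose that for some $k=k(T)$,
$$\tau_k+\sum_t\|\mu_t-\mu\|_{\sf TV}=O(\log^qT),\qquad\beta_k=O(T^{-3}).$$
Then, for every fixed $m\ge1$ and all large $T$, the conclusions of Theorem 4.1 hold with $\varepsilon=\log^{-m}T$ and $\Delta=O(T^{-1}\log^{-m}T)$.

The hypothesis on the process holds for every stationary, geometrically $\beta$-mixing sequence.

## 5 Proof techniques

This section states the main steps, which are proved in Appendix A. Abbreviate $\tau=\tau_k$ and $\beta=\beta_k$, and define
$$Z(g)=\frac1T\sum_t\langle W_t,g(X_t)\rangle,\qquad\mathcal L(g)=2Z(g)-\|g\|_T^2,\qquad\mathcal L_\lambda(g)=\frac{2\xi(g)}{\sqrt T}-\lambda\|g\|^2.$$
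The error $\widehat g=\widehat f-f_\star$ maximizes $\mathcal L$, and $\widehat g_{\lambda^2T}$ maximizes $\mathcal L_\lambda$. The basic inequality of least squares retains only the fact that $\mathcal L(\widehat g)\ge0$. We instead compare the optimal values of the two problems under every deterministic perturbation.

**Proposition 5.1.** Let $\varepsilon\in(0,1)$, $\eta=\varepsilon^2/16$ and $\Delta_0\ge0$. Suppose that every continuous $\Phi:\mathscr F_\star\to\mathbb R$ satisfies
$$\mathbf E\max(\mathcal L_{1+\eta}+\Phi)-\Delta_0\le\mathbf E\max(\mathcal L+\Phi)\le\mathbf E\max(\mathcal L_{1-\eta}+\Phi)+\Delta_0.\tag{5.1}$$
Then the conclusions of Theorem 4.1 hold with $\Delta=8\Delta_0/\varepsilon$.

**Two-sided isometry.** The next lemma replaces Samson's inequality. Its proof is a multiplicative form of the classical martingale corrector argument [9, 10].

**Lemma 5.1.** For each interval $I\subset\{0,\dots,T-1\}$ there is a random variable $D_I\ge0$, with $\mathbf ED_I\le|I|\beta$, such that the following holds. If $S=\sum_{t\in I}u_t(X_t)$ for measurable $u_t:\mathsf X\to[0,1]$, and $\kappa\in(0,1/2]$, then
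$$\mathbf E\exp\Big(\frac\kappa{4\tau}\big[\pm(S-\mathbf ES)-\kappa(S+\mathbf ES)-2D_I\big]\Big)\le1.\tag{5.2}$$
Consequently, any $N$ such sums satisfy
$$\mathbf E\max_{i\le N}\big[|S_i-\mathbf ES_i|-\kappa(S_i+\mathbf ES_i)\big]\le\frac{4\tau\log(2N)}\kappa+2|I|\beta.\tag{5.3}$$

Applying (5.3) to level sets controls the quadratic part of $\mathcal L$.

**Proposition 5.2.** For $\eta\in(0,1]$, let $V_\eta=\sup_{g\in\mathscr F_\star}\big\{\big|\|g\|_T^2-\|g\|^2\big|-\eta\|g\|^2\big\}$. Then
$$\mathbf EV_\eta\le c\Big(\frac{\tau J(B)^2}{\eta^3T}+B^2\beta\Big).$$

**Gaussian comparison.** We replace the noise by Gaussian noise one time window at a time. A window is long enough for its conditional covariance to be nearly deterministic, and short enough for a Taylor expansion.

**Proposition 5.3.** Let $\|h_i\|_\infty\le\theta$ for $i\le N$, and let $L\ge\log(2N)$. For every $a\in\mathbb R^N$,
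$$\Big|\mathbf E\max_i\big(Z(h_i)+a_i\big)-\mathbf E\max_i\Big(\frac{\xi(h_i)}{\sqrt T}+a_i\Big)\Big|\le c\sigma\theta\sqrt{\frac LT}\left\{\Big(\frac{\tau L^\nu}T\Big)^{1/10}+\sqrt\beta\right\}.$$

This is useful only for uniformly small functions, while an element of $\mathscr F_\star$ with small $L^2$ norm may have tall spikes. However, spikes above height $\theta$ are determined, up to an error of order $\theta$, by a $\theta$-net. That net is too small to fit much noise, so the spikes can be removed first.

## 6 Examples and sharpness

The *independent baseline* of [27] draws the pairs $(X_t,Y_t)$ independently, each from its original law. Let $\widehat f^{\,\sf ind}$ be the LSE computed from these data.

**Proposition 6.1.** In the setting of Corollary 4.1, let $\mathscr F$ be convex and let $\Sigma_t\succeq\sigma_0^2I$ with $\sigma_0>0$. Suppose that for some $a_0>0$ and all $r\le a_0$, the class $\mathscr F_\star$ contains at least $\exp(a_0r^{-q})$ functions of norm at most $r$ that are pairwise $a_0r$-separated in $L^2(\mu)$. Then $R(T)\asymp T^{-2/(2+q)}$, and
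$$\frac{\mathbf E\|\widehat f-f_\star\|^2}{R(T)}=1+O(T^{-\gamma/2}),\qquad\frac{\mathbf E\|\widehat f-f_\star\|^2}{\mathbf E\|\widehat f^{\,\sf ind}-f_\star\|^2}=1+O(T^{-\gamma/2}).\tag{6.1}$$

### 6.1 Sobolev ellipsoids

For ellipsoids the white noise risk can be computed.

**Proposition 6.2.** Let $d_{\mathsf Y}=1$ and $\Sigma_t\equiv\sigma_0^2>0$, and let $\mu$ be uniform on $[0,1]$. Fix $s>1/2$, let $(\phi_j)_{j\ge1}$ be the trigonometric basis, and set
$$\mathscr F=\Big\{\sum_jf_j\phi_j:\ \sum_jj^{2s}f_j^2\le1\Big\}.$$
Fix $f_\star$ with $b_\star=1-\sum_jj^{2s}f_{\star j}^2>0$. If (4.3) holds with $q=1/s$, then
$$\mathbf E\|\widehat f-f_\star\|^2=(1+o(1))\,(2s-1)\,b_\star^{\frac1{2s+1}}\left(\frac{\pi\sigma_0^2}{4s^2\sin(\frac\pi{2s})\,T}\right)^{\frac{2s}{2s+1}}.$$

### 6.2 The mixing exponents

The standard example of repeated covariates shows that a term of order $\tau_k/T$ must appear in $\Delta$.

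**Proposition 6.3.** Let $T=mk$. Let $X_t\in\{0,1\}$ be constant on each of $m$ consecutive blocks of length $k$, with iid Bernoulli$(\frac1{2m})$ block values. Let the noise be iid $N(0,1)$ and independent of the covariates, and let $\mathscr F=\{x\mapsto ax:a\in[0,1]\}$.

Then $\nu=1$, $\tau_k\le k$, $\beta_j\le\mathbf 1\{j<k\}/m$ and $R(n)\le1/n$. Nevertheless, every estimator has risk at least $k/(16T)$ at some $f_\star\in\mathscr F$.

Now take $m=\lceil k^{2/q}\rceil$. Then $\tau_k\le T^{q/(2+q)}$, $\beta_k=0$, and $\beta_j\le j^{-2/q}$ for all $j$. The risk is at least of order $T^{-2/(2+q)}$, although $R(n)\le1/n$. Hence, for $\nu=1$, neither the exponent $q/(2+q)$ in (4.3) nor the $\beta$-mixing exponent $2/q$ can be improved.

## 7 System identification in nonparametric classes

Consider the system $X_{t+1}=f_\star(X_t)+W_t$ in $\mathbb R^d$, with $Y_t=X_{t+1}$. The noise is iid, centered, sub-Gaussian and independent of $X_0$. Its density is bounded away from zero on compact sets. The law of $X_0$ is arbitrary.

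**Theorem 7.1.** Fix $s>d/2$ and $K>0$. Let $\mathscr F$ consist of all maps $\mathbb R^d\to\mathbb R^d$ that vanish outside $[0,1]^d$ and have $s$-Hölder norm at most $K$. Suppose that $f_\star\in\mathscr F$ has Hölder norm less than $K$. Then $R(T)\asymp T^{-2s/(2s+d)}$, and (6.1) holds for some $\gamma=\gamma(s,d)>0$. Moreover, $\widehat f$ and $\widehat f^{\,\sf ind}$ can be coupled so that
$$\mathbf E\|\widehat f-\widehat f^{\,\sf ind}\|^2=O(T^{-\gamma})\cdot\mathbf E\|\widehat f-f_\star\|^2.$$

## 8 Conclusion

Under mild mixing, dependence has no first-order effect on the risk of least squares. For convex classes it has none on the law of the estimator either.

We have not optimized the exponent $\gamma$, and the resulting burn-in times are long. For hypercontractive classes whose mixing time grows polynomially with $T$, the order-wise bounds of [27, 28] can apply where our remainder is not negligible. We leave open whether the exact risk formula persists there, and whether the smaller exponent in (4.3) for $\nu=2$ and $q>1$ is necessary.

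## A Proof of Theorem 4.1

Let $\pi_sg$ denote a nearest point to $g$ in a fixed minimal $s$-net of $\mathscr F_\star$. Monotonicity of $H$ gives $s\sqrt{H(s)}\le J(s)$. We record three standard facts.

First, $Z$ and $\xi/\sqrt T$ have sub-Gaussian increments for the metric $\sigma\|\cdot\|_\infty/\sqrt T$. Dudley's inequality [23, Corollary 2.2.8] gives continuous versions and
$$\mathbf E\sup_{\|g-g'\|_\infty\le\delta}|Z(g)-Z(g')|\le c\sigma J(\delta)/\sqrt T.\tag{A.1}$$
The same bound holds for $\xi/\sqrt T$.

Second, let $v_t$ be bounded and $\mathcal A_{t-1}$-measurable, and let $\kappa>0$. Iterating Assumption 3.2 gives
$$\mathbf E\exp\Big(\frac\kappa{2\sigma^2}\Big[\pm2\sum_t\langle W_t,v_t\rangle-\kappa\sum_t|v_t|^2\Big]\Big)\le1.\tag{A.2}$$
By Jensen's inequality, any $N$ such sequences therefore satisfy
$$\mathbf E\max_{i\le N}\Big[2\Big|\sum_t\langle W_t,v_t^i\rangle\Big|-\kappa\sum_t|v^i_t|^2\Big]\le\frac{2\sigma^2\log(2N)}\kappa.\tag{A.3}$$
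Both bounds also hold with the two sums replaced by $\sqrt T\xi(g)$ and $T\|g\|^2$.

Third, put $G(\lambda)=\mathbf E\max\mathcal L_\lambda$. Evaluating each objective at the maximizer of the other gives, for $0<\lambda<\lambda'$,
$$(\lambda'-\lambda)R(\lambda'^2T)\le G(\lambda)-G(\lambda')\le(\lambda'-\lambda)R(\lambda^2T).\tag{A.4}$$
In particular, $R$ is nonincreasing.

### A.1 Proof of Proposition 5.1

We use Kantorovich duality [25, Theorems 4.1 and 5.10]. For a continuous cost $\mathsf c\ge0$ on a product of Polish spaces, the least expected cost over couplings of $P$ and $P'$ is attained. It equals the supremum of $\int\Phi\,dP+\int\Psi\,dP'$ over bounded continuous $\Phi,\Psi$ with $\Phi(g)+\Psi(w)\le\mathsf c(g,w)$.

Let $P$ be the law of $\widehat g$ on $\mathscr F_\star$, and let $P'$ be the law of $\mathcal L_{1-\eta}$ on $C(\mathscr F_\star)$. Take $\mathsf c(g,w)=\max w-w(g)$. Every admissible pair satisfies $\Psi(w)\le\max w-\max(w+\Phi)$. Since $\widehat g$ maximizes $\mathcal L$, (5.1) gives
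$$\mathbf E\Phi(\widehat g)\le\mathbf E\max(\mathcal L+\Phi)-\mathbf E\max\mathcal L\le\mathbf E\max(\mathcal L_{1-\eta}+\Phi)-G(1+\eta)+2\Delta_0.$$
The dual value is thus at most $G(1-\eta)-G(1+\eta)+2\Delta_0$. So there is a coupling of $\widehat g$ with $(\xi(g))_{g\in\mathscr F_\star}$ under which
$$\mathbf E\mathcal L_{1-\eta}(\widehat g)\ge G(1+\eta)-2\Delta_0.$$
Write $\rho=\mathbf E\|\widehat g\|^2$. Under this coupling, for every $\lambda>0$,
$$G(\lambda)\ge\mathbf E\mathcal L_\lambda(\widehat g)\ge G(1+\eta)-2\Delta_0+(1-\eta-\lambda)\rho.\tag{A.5}$$

Let $x=\varepsilon/4$, so that $\eta=x^2$. Taking $\lambda=1-\eta-x$ and then $\lambda=1-\eta+x$, and using (A.4), we obtain
$$x\rho\le(x+2\eta)R\big((1-\eta-x)^2T\big)+2\Delta_0,$$
$$x\rho\ge(x-2\eta)R\big((1-\eta+x)^2T\big)-2\Delta_0.$$
Since $(1-\eta-x)^2\ge1-\varepsilon$ and $(1-\eta+x)^2\le1+\varepsilon$, this proves (4.1).

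Suppose now that $\mathscr F$ is convex. By continuity and separability, $\xi$ is almost surely affine on $\mathscr F_\star$. First-order optimality then gives $\mathcal L_1(\widehat g_T)-\mathcal L_1(g)\ge\|g-\widehat g_T\|^2$ for all $g\in\mathscr F_\star$. Put $E=\mathbf E\|\widehat g-\widehat g_T\|^2$. By (A.5) at $\lambda=1$ and (A.4),
$$E\le G(1)-G(1+\eta)+\eta\rho+2\Delta_0\le\eta\big(R(T)+\rho\big)+2\Delta_0.$$
As $\rho\le2R(T)+2E$, we get $E\le6\eta R(T)+4\Delta_0$. This implies (4.2). ∎

### A.2 Proof of Lemma 5.1

Put $y_t=u_t(X_t)-\mathbf Eu_t(X_t)$ for $t\in I$, and $y_t=0$ otherwise. Let $\mathcal X_{-1}$ be trivial, and define
$$a_t=\sum_{s=t+1}^{t+k-1}\mathbf E[y_s\mid\mathcal X_t],\qquad e_t=\mathbf E[y_{t+k-1}\mid\mathcal X_{t-1}],\qquad v_t=y_t-e_t.$$
Then $a_{-1}=a_{T-1}=0$, $|a_t|\le\tau-1$ and $|v_t|\le2$. Also,
$$\mathbf E[v_t+a_t\mid\mathcal X_{t-1}]=a_{t-1}.$$
Set $D_I=\sum_{j\in I,\,j\ge k}D_{j-k,j}$. Then $\sum_t|e_t|\le D_I$ and $\mathbf ED_I\le|I|\beta$.

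Let $\lambda=\pm\kappa/(4\tau)$ and $x_t=\lambda v_t/(1+\lambda a_t)$. We have $|\lambda a_t|\le1/8$ and $|x_t|\le1/2$. The process
$$(1+\lambda a_t)\prod_{s\le t}(1+x_s)=\big(1+\lambda(a_t+v_t)\big)\prod_{s<t}(1+x_s)$$
is a martingale, so $\mathbf E\prod_{t<T}(1+x_t)=1$. Moreover,
$$\log(1+x_t)\ge x_t-x_t^2\ge\lambda v_t-\lambda^2|v_t|\Big(\frac87(\tau-1)+\frac{128}{49}\Big)\ge\lambda v_t-4\lambda^2\tau|v_t|.$$
Now use $|\sum_tv_t-(S-\mathbf ES)|\le D_I$ and $\sum_t|v_t|\le S+\mathbf ES+D_I$ to obtain (5.2). Since $D_I$ does not depend on the $u_t$, Jensen's inequality gives (5.3). ∎

### A.3 Proof of Proposition 5.2

Let $\kappa=\eta/12$. For $s\in(0,B]$, define
$$U_s=\sup\big[(1-\kappa)P(|g|>s)-(1+\kappa)P'(|g|>(1-2\kappa)s)\big].$$
The supremum runs over both orderings $(P,P')$ of $(\mu,\widehat\mu)$, and over $g$ in a countable dense subset of $\mathscr F_\star$ containing $0$. Thus $U_s\ge0$. We have
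$$\{|g|>s\}\subset\{|\pi_{\kappa s}g|>(1-\kappa)s\}\subset\{|g|>(1-2\kappa)s\}.$$
Applying (5.3) to the indicators of the middle sets gives $\mathbf EU_s\le4\tau H(\kappa s)/(\kappa T)+2\beta$.

Put $U=\int_0^B2sU_s\,ds$. Integrating the definition of $U_s$ against $2s\,ds$ gives
$$(1-\kappa)\|g\|_{L^2(P)}^2\le(1+\kappa)(1-2\kappa)^{-2}\|g\|^2_{L^2(P')}+U.$$
This extends to all of $\mathscr F_\star$ by continuity. Since
$$\frac{(1-\kappa)(1-2\kappa)^2}{1+\kappa}\ge1-6\kappa\ge\frac1{1+\eta},$$
each squared norm is at most $1+\eta$ times the other, plus $2U$. Hence $V_\eta\le2U$. Finally,
$$\int_0^BsH(\kappa s)\,ds\le\kappa^{-2}\int_0^BuH(u)\,du\le\kappa^{-2}\int_0^BJ(u)J'(u)\,du=\frac{J(B)^2}{2\kappa^2}.$$
Combining these bounds proves the claim. ∎

### A.4 Proof of Proposition 5.3

Write $|\cdot|_{\max}$ for the largest absolute entry of a matrix. Call $y$ *$v$-sub-Gaussian* if $\mathbf Ee^{\lambda y}\le e^{\lambda^2v/2}$ for all $\lambda$.

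**Lemma A.1.** Let $S_1,\dots,S_M\in\mathbb R^N$ be adapted to a filtration $(\mathcal B_j)$. Suppose that each coordinate of $S_j$ is $v$-sub-Gaussian given $\mathcal B_{j-1}$. Let $\zeta_j\sim N(0,C_j)$ be independent, where the diagonal entries of each $C_j$ are at most $v$. For $a\in\mathbb R^N$ and $0<\omega\le v^{-1/2}$,
$$\Big|\mathbf E\max_i\Big(a+\sum_jS_j\Big)_i-\mathbf E\max_i\Big(a+\sum_j\zeta_j\Big)_i\Big|\le\frac{\log N}\omega+\omega\sum_j\mathbf E\big|\mathbf E[S_jS_j^{\mathsf T}\mid\mathcal B_{j-1}]-C_j\big|_{\max}+c\omega^2Mv^{3/2}.$$

*Proof.* Take the $\zeta_j$ independent of $\mathcal B_M$. The function $F(z)=\omega^{-1}\log\sum_ie^{\omega z_i}$ lies between $\max_iz_i$ and $\max_iz_i+\omega^{-1}\log N$.

Fix $z,y\in\mathbb R^N$. Let $\langle\cdot\rangle_s$ be the average over $i$ with weights proportional to $e^{\omega(z_i+sy_i)}$. The first three derivatives of $s\mapsto F(z+sy)$ are
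$$\langle y\rangle_s,\qquad\omega\big(\langle y^2\rangle_s-\langle y\rangle_s^2\big),\qquad\omega^2\big\langle(y-\langle y\rangle_s)^3\big\rangle_s.$$
By Jensen's inequality, $1/\langle e^{s\omega y}\rangle_0\le\langle e^{\omega|y|}\rangle_0$ for $s\in[0,1]$. The third derivative is therefore at most
$$8\omega^2\langle|y|^3\rangle_s\le8\omega^2\big\langle|y|^3e^{\omega|y|}\big\rangle_0\big\langle e^{\omega|y|}\big\rangle_0\tag{A.6}$$
in absolute value.

Now take $z=a+\sum_{l<j}S_l+\sum_{l>j}\zeta_l$, and expand $F(z+y)$ for $y=S_j$ and for $y=\zeta_j$. Condition on $\mathcal B_{j-1}$ and $(\zeta_l)_{l>j}$, which fixes the weights in $\langle\cdot\rangle_0$.

The first-order terms have mean zero. The second-order term is linear in $yy^{\mathsf T}$, with coefficients whose absolute values sum to at most $\omega$. Since $\omega^2v\le1$, Hölder's inequality bounds the conditional mean of $|y_i|^3e^{\omega|y_i|+\omega|y_{i'}|}$ by $cv^{3/2}$ for all $i,i'$. Hence (A.6) has mean at most $c\omega^2v^{3/2}$. Summing over $j$ proves the lemma. ∎

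We now prove the proposition, with both sides multiplied by $T$. Put
$$A=\sigma\theta\sqrt{TL},\qquad w=\max\big\{(\tau L^\nu/T)^{1/10},\sqrt\beta\big\}.$$
We must bound the difference by $cAw$. Both $\mathbf E\max_i|TZ(h_i)|$ and $\mathbf E\max_i|\sqrt T\xi(h_i)|$ are at most $\sqrt2A$, so we may assume $w\le1/2$.

Let $\ell=\lceil\tau L^{\nu-1}/w^4\rceil$. Then $\ell\le2w^6T/L\le T$. Split time into $M\le2T/\ell$ consecutive windows $I_j$ of length at most $\ell$, with first points $t_j$. Put $\mathcal B_{j-1}=\mathcal A_{t_j-1}$ and $\mathcal B_M=\mathcal A_{T-1}$, and define
$$(S_j)_i=\sum_{t\in I_j}\langle W_t,h_i(X_t)\rangle,\qquad(Q_j)_{ii'}=\sum_{t\in I_j}\psi_t^{ii'}(X_t),\qquad\psi_t^{ii'}=h_i^{\mathsf T}\Sigma_th_{i'}.\tag{A.7}$$
Lemma A.1 applies with $v=\ell\sigma^2\theta^2$ and $C_j=\mathbf EQ_j$. The sum $\sum_j\zeta_j$ has the law of $(\sqrt T\xi(h_i))_i$. Orthogonality of martingale differences gives $\mathbf E[S_jS_j^{\mathsf T}\mid\mathcal B_{j-1}]=\mathbf E[Q_j\mid\mathcal B_{j-1}]$. We claim that
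$$\mathbf E\big|\mathbf E[Q_j\mid\mathcal B_{j-1}]-\mathbf EQ_j\big|_{\max}\le24vw^2.\tag{A.8}$$

Suppose first that $\nu=2$. By Jensen's inequality, the left side is at most $\mathbf E|Q_j-\mathbf EQ_j|_{\max}$. Apply (5.3), with $\kappa=w^2$, to the $N^2$ sequences $\frac12(1+\psi_t^{ii'}/(\sigma\theta)^2)$. This gives the bound
$$2\sigma^2\theta^2\big(2w^2\ell+8\tau L/w^2+2\ell\beta\big)\le24vw^2.$$

Suppose next that $\nu=1$. Conditioning on $\mathcal B_{j-1}$ may then be replaced by conditioning on $\mathcal X_{t_j}$. Every entry is thus at most $2\sigma^2\theta^2(1+\sum_{t\in I_j,\,t>t_j}D_{t_jt})$ in absolute value. For $t\ge t_j+k$, Jensen's inequality gives $\mathbf ED_{t_jt}\le\mathbf ED_{t-k,t}\le\beta$. The left side of (A.8) is therefore at most $2\sigma^2\theta^2(\tau+\ell\beta)\le4vw^2$.

Finally, take $\omega=L/(wA)$. Then $\omega^2v\le2w^4\le1$ and $Mv\le2A^2/L$. Each of the three terms in Lemma A.1 is at most $cAw$. ∎

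### A.5 Finishing the proof of Theorem 4.1

Let $\eta=\varepsilon^2/16$. For $g\in\mathscr F_\star$, define
$$b_g=(\pi_\theta g)\,\mathbf 1\{|\pi_\theta g|>2\theta\},\qquad h_g=\pi_\delta g-b_g.$$
Pointwise, $|b_g|\le2|g|$ and $|g-b_g|\le3\theta$. Hence $\|h_g\|_\infty\le4\theta$. There are at most $\mathcal N_\infty(\theta)$ distinct functions $b_g$, and at most $\mathcal N_\infty(\delta)^2$ distinct functions $h_g$.

Apply (A.3) to the functions $b_g$, with $\kappa=\eta/32$. It gives a random variable $U_0$, with $\mathbf EU_0\le c\sigma^2H(\theta)/(\eta T)$, such that for all $g$,
$$2|Z(b_g)|\le4\kappa\|g\|_T^2+U_0\le\frac\eta4\|g\|^2+V_{\eta/4}+U_0.$$
Now write $g=h_g+b_g+(g-\pi_\delta g)$, and use (A.1) and the definition of $V_{\eta/4}$. The same argument applies to $\xi$. Simultaneously for all $g$, we obtain
$$\big|\mathcal L(g)-2Z(h_g)+\|g\|^2\big|\le\frac\eta2\|g\|^2+U,\qquad\frac2{\sqrt T}|\xi(g)-\xi(h_g)|\le\frac\eta2\|g\|^2+U',\tag{A.9}$$
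where
$$\mathbf EU+\mathbf EU'\le c\Big(\frac{\sigma J(\delta)}{\sqrt T}+\frac{\sigma^2H(\theta)}{\eta T}+\mathbf EV_{\eta/4}\Big).$$

Fix a continuous $\Phi$. By the first inequality in (A.9),
$$\mathbf E\max(\mathcal L+\Phi)\le\mathbf E\sup_g\big[2Z(h_g)-(1-\eta/2)\|g\|^2+\Phi(g)\big]+\mathbf EU.$$
Group together the functions $g$ that share the same $h_g$. The supremum becomes a finite maximum with deterministic offsets. Proposition 5.3, with bound $4\theta$ and $L=2H(\delta)$, replaces $Z$ by $\xi/\sqrt T$ at the cost stated there. By the second inequality in (A.9), the resulting expectation is at most $\mathbf E\max(\mathcal L_{1-\eta}+\Phi)+\mathbf EU'$.

This is the upper bound in (5.1). The lower bound follows in the same way, with $1+\eta/2$ in place of $1-\eta/2$. By Proposition 5.2, we may take $\Delta_0$ to be a universal multiple of the bracket in the definition of $\Delta$. Proposition 5.1 completes the proof. ∎

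## B Remaining proofs for Section 4

### B.1 Proof of Proposition 4.1

Let $m=j-i$. The definition of $\Gamma$ gives $D_{ij}\le\Gamma_{ij}^2/2$ almost surely. It also gives $\Gamma_{i'j'}\ge\Gamma_{ij}$ whenever $i\le i'<j'\le j$.

Consider the submatrix with rows $i,\dots,i+\lceil m/2\rceil-1$ and columns $i+\lceil m/2\rceil,\dots,j$. Both of its dimensions are at least $m/2$, and all its entries are at least $\Gamma_{ij}$. Hence $\|\Gamma\|_{\sf op}\ge m\Gamma_{ij}/2$, which proves the first claim. Since $D_{ij}\le1$, we have $\tau_k\le k$ and
$$\tau_k\le1+\int_0^\infty\min\{1,2\|\Gamma\|_{\sf op}^2/x^2\}\,dx=1+2\sqrt2\,\|\Gamma\|_{\sf op}\le4\|\Gamma\|_{\sf op}.$$
∎

### B.2 Proof of Corollary 4.1

Let $r=T^{-1/(2+q)}$ and $u=T^{a/60}$. Take $\delta=Br/u$ and $\theta=Bru$. Since $b+\nu q/(2+q)\le1$, we have $\tau_kH(\delta)^\nu/T=O(u^{2q}T^{-a})$. After division by $r^2$, the five terms in the bracket defining $\Delta$ are at most constant multiples of
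$$u^{-(1-q/2)},\qquad\varepsilon^{-2}u^{-q},\qquad u^3T^{-a/10},\qquad\varepsilon^{-6}T^{-a},\qquad T^{-a}.$$
For $\varepsilon=T^{-\gamma}$, each of these is at most $\varepsilon^2$. Thus $\Delta=O(\varepsilon r^2)$. ∎

### B.3 Proof of Theorem 4.2

Let $\widetilde O$ hide fixed powers of $\log T$. Put
$$\delta=T^{-4},\qquad r^2=T^{-1}\log^{2q+1}T,\qquad\theta=\exp\big(-(\log T)^{1/(2q)}\big),\qquad\eta=\varepsilon^2/16.$$
Then $H(\delta/2)=O(\log^qT)$ and $\theta^{-4}\mathcal N_\infty(\theta/4)=T^{o(1)}$. Also, $\theta$ decays faster than every power of $1/\log T$.

**Localization.** Let $g$ be a point of the $\delta$-net with $\|g\|\ge r/2$. Apply (5.2) on the whole time interval $I$, with $u_t=|g|^2/B^2$ and $\kappa=1/2$. Apply also (A.2) with $\kappa=1/2$. For some constant $c'>0$, Markov's inequality gives
$$\mathbf P\big(\|g\|_T^2\le\|g\|^2/4,\ D_I\le1\big)+\mathbf P\big(2Z(g)-\|g\|_T^2/2\ge\|g\|^2/16\big)\le e^{-c'\log^{q+1}T}.$$
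Moreover, $\mathbf P(D_I>1)=O(T^{-2})$. By a union bound, $\mathcal L(g)\le-r^2/64$ at all these net points, with probability $1-O(T^{-2})$.

By (A.1), $\mathbf E\sup_g|\mathcal L(g)-\mathcal L(\pi_\delta g)|=\widetilde O(\delta)$. Markov's inequality now shows that, with probability $1-O(T^{-2})$, $\mathcal L$ is negative outside
$$\mathscr G=\{g\in\mathscr F_\star:\|g\|\le r\}.$$
The Gaussian forms of (A.1) and (A.2) give the same conclusion for each $\mathcal L_\lambda$ with $\lambda\in[1/2,2]$.

All these objectives vanish at $0$. Restricting the estimators to $\mathscr G$ therefore changes each expectation in (4.1) and (4.2) by $O(T^{-2})$. The class $\mathscr G$ is compact, and it is convex when $\mathscr F$ is. By Proposition 5.1, it suffices to prove (5.1) on $\mathscr G$ with $\Delta_0=\widetilde O(\theta^{1/6}/T)$.

**Removing large values.** Take a $\theta/2$-net of $\mathscr G$, contained in $\mathscr G$, with at most $\mathcal N_\infty(\theta/4)$ points. Let $\Omega$ be the union of the sets $\{|g|>\theta/2\}$ over this net. Hypercontractivity and Markov's inequality give
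$$\mu(\Omega)\le16C\,\mathcal N_\infty(\theta/4)\,r^{2\alpha}\theta^{-4}=T^{-\alpha+o(1)}.$$
For $g\in\mathscr G$, put $g'=g\mathbf 1_{\Omega^c}$. These functions form a $\theta$-bounded class $\mathscr G'$ whose entropy at scale $s$ is at most $H(s/2)$. We have
$$\mathbf E\sup_{\mathscr G}|\mathcal L(g)-\mathcal L(g')|\le\frac1T\sum_t\mathbf E\big[(2B|W_t|+B^2)\mathbf 1_\Omega(X_t)\big]=O(\mu(\Omega)).$$
Next, apply (A.1) and the Gaussian maximal inequality to the functions $g\mathbf 1_\Omega$. For $\lambda\le2$, this gives
$$\mathbf E\sup_{\mathscr G}|\mathcal L_\lambda(g)-\mathcal L_\lambda(g')|=\widetilde O\big(\sqrt{\mu(\Omega)/T}+\mu(\Omega)+\delta\big).$$
Both errors are $O(\theta/T)$, because $\alpha>1$.

On $\mathscr G'$, Proposition 5.2 gives $\mathbf EV_\eta=\widetilde O(\theta^2/T)$. Let $h_1,\dots,h_N$ be a minimal $\delta$-net of $\mathscr G'$, so that $\log N=\widetilde O(1)$. By (A.1) and the grouping argument of Section A.5, it remains to show that, uniformly in $a\in\mathbb R^N$,
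$$\Big|\mathbf E\max_i\big(TZ(h_i)+a_i\big)-\mathbf E\max_i\big(\sqrt T\xi(h_i)+a_i\big)\Big|=\widetilde O(\theta^{1/6}).\tag{B.1}$$

**Gaussian comparison with stopping.** Split time into $M=O(1/\theta)$ windows $I_j$ of length at most $\ell=\lceil\theta T\rceil$. Put $P_{ij}=\sum_{t\in I_j}|h_i(X_t)|^2$. Then
$$\mathbf EP_{ij}\le\bar P:=\ell r^2+\theta^2\sum_t\|\mu_t-\mu\|_{\sf TV}=\widetilde O(\theta),$$
and $\bar P\ge\theta^2$.

Within each window, replace $h_i(X_t)$ by zero once the running sum of $|h_i(X_s)|^2$, including the term $s=t$, exceeds $4\bar P$. This rule is predictable. The discarded part $d_{ij}$ of $P_{ij}$ is at most $(P_{ij}-3\bar P)_+$. Apply (5.3), with $\kappa=1/2$, to the functions $|h_i|^2/\theta^2$ and the zero function. It yields
$$\mathbf E\max_id_{ij}=\widetilde O(\theta^2),\qquad\mathbf E\max_iP_{ij}=\widetilde O(\theta).$$
By (A.3) with $\kappa=\theta^{-1/2}$, stopping changes the first expectation in (B.1) by $\widetilde O(\theta^{1/2})$.

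Define $Q_j$ as in (A.7), and let $\widetilde Q_j$ be its stopped version. The Cauchy–Schwarz inequality gives
$$\mathbf E|\widetilde Q_j-Q_j|_{\max}\le2\sigma^2\big(\mathbf E\max_id_{ij}\cdot\mathbf E\max_iP_{ij}\big)^{1/2}=\widetilde O(\theta^{3/2}).$$
The positive and negative parts of $\psi_t^{ii'}/(\sigma\theta)^2$ have window sums of mean at most $\bar P/\theta^2=\widetilde O(1/\theta)$. Apply (5.3) to them with $\kappa=\sqrt\theta$, and use $S+\mathbf ES\le2\mathbf ES+|S-\mathbf ES|$. This gives $\mathbf E|Q_j-\mathbf EQ_j|_{\max}=\widetilde O(\theta^{3/2})$.

The stopped window increments are conditionally $v$-sub-Gaussian with $v=4\sigma^2\bar P=\widetilde O(\theta)$. Apply Lemma A.1 with $C_j=\mathbf EQ_j$ and $\omega=\theta^{-1/6}$. Its three terms are $\widetilde O(\theta^{1/6})$, $\widetilde O(\theta^{1/3})$ and $\widetilde O(\theta^{1/6})$. This proves (B.1). ∎

## C Proofs for Section 6

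### C.1 Proof of Proposition 6.1

Let $r_T=T^{-1/(2+q)}$ and $R=R(T)$. Sudakov's inequality [14, Theorem 3.18] states that $N$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $u$ have expected maximum $\gtrsim u\sqrt{\log N}$. Hence $G(1)\ge c'r^{1-q/2}/\sqrt T-r^2$ for all $r\le a_0$ and some $c'>0$. Taking $r$ to be a small multiple of $r_T$ gives $G(1)\gtrsim r_T^2$.

Over the points of the $\delta$-net with $\|g\|>0$, we have $\mathbf E\max\xi(g)^2/\|g\|^2\le c\sigma^2H(\delta)$. Combining this with (A.1) and the Cauchy–Schwarz inequality gives
$$R+G(1)=\frac{2\,\mathbf E\xi(\widehat g_T)}{\sqrt T}\le\frac{c\sigma}{\sqrt T}\Big(J(\delta)+\sqrt{RH(\delta)}\Big).$$
For $\delta=xr_T$, the right side is $O(x^{1-q/2}r_T^2+x^{-q/2}r_T\sqrt R)$. The choice $x=1$ gives $R\lesssim r_T^2$. A sufficiently small constant $x$ gives $R\gtrsim r_T^2$.

By Corollary 4.1, the right side of (4.2) is $O(T^{-\gamma}R)$. The triangle inequality gives the first ratio in (6.1). By the tower property, the independent baseline satisfies Assumption 3.2 with the same $\sigma$ and $\Sigma_t$. It has the same function $R$, and it has $\tau_1=1$ and $\beta_1=0$. Applying the first ratio to the baseline gives the second. ∎

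### C.2 Proof of Proposition 6.2

The ellipsoid is convex and compact in the supremum norm, with $H(u)=O(u^{-1/s})$ by [2]. By Corollary 4.1 and (4.2), it suffices to compute $R(T)$.

Put $z=\sigma_0/\sqrt T$ and $r^2=z^{4s/(2s+1)}$, and let $\xi_j$ be iid standard normal variables. Since $b_\star>0$, Lagrange duality applies. Writing the multiplier as $xr^2$, we get $\max\mathcal L_\lambda=r^2\inf_{x>0}\Psi_T(x)$, where
$$\Psi_T(x)=b_\star x+r^{-2}\sum_j\frac{(z\xi_j-xr^2j^{2s}f_{\star j})^2}{\lambda+xr^2j^{2s}}.$$
Expand the square. The terms in $f_{\star j}^2$ tend to zero by dominated convergence. The terms in $\xi_j^2$ have variance $O(r^{1/s})$, and their mean is a Riemann sum of mesh $r^{1/s}$. The cross terms tend to zero by Cauchy–Schwarz. Therefore, in $L^1$,
$$\Psi_T(x)\to b_\star x+\int_0^\infty\frac{dy}{\lambda+xy^{2s}}=b_\star x+A\lambda^{\frac1{2s}-1}x^{-\frac1{2s}},\qquad A=\frac{\pi/(2s)}{\sin(\pi/(2s))}.$$

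Each $\Psi_T$ is convex, and the limit diverges at $0$ and at $\infty$. So the infima converge in probability. They lie between $0$ and $\Psi_T(1)$, so they also converge in mean. Thus
$$\frac{G(\lambda)}{r^2}\to(2s+1)\,b_\star^{\frac1{2s+1}}\Big(\frac A{2s}\Big)^{\frac{2s}{2s+1}}\lambda^{-\frac{2s-1}{2s+1}}.$$
By (A.4), $R(T)/r^2$ converges to minus the derivative of this limit at $\lambda=1$. That is the stated constant. ∎

### C.3 Proof of Proposition 6.3

Let $p=1/(2m)$. If $i$ and $j$ lie in different blocks, then $D_{ij}=0$. Otherwise $\mathbf ED_{ij}=2p(1-p)\le1/m$. In a unit-norm coordinate, $\widehat g_n$ is the projection of an $N(0,1/n)$ variable onto an interval containing zero. Hence $R(n)\le1/n$.

With probability at least $1-mp=1/2$, all covariates vanish. On this event the data have the same law for $a=0$ and $a=1$. For any estimate $\widehat a$ of $f_\star(1)$, the average of $\widehat a^2$ and $(\widehat a-1)^2$ is at least $1/4$. The average of the two risks is therefore at least $p/8=k/(16T)$. ∎

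## D Proof of Theorem 7.1

Take $\mathcal A_{t-1}=\sigma(X_0,\dots,X_t)$, so that $\nu=1$. The noise has a density, so its covariance is positive definite. The class is convex and compact, and $H(u)=O(u^{-d/s})$ by [13]. Put $q=d/s<2$.

Since $f_\star$ is bounded, the transition density is at least some $\kappa_0>0$ on $[0,1]^d$, from every state. Doeblin's coupling gives $D_{ij}\le(1-\kappa_0)^{j-i}$. Thus $\tau_T\le1/\kappa_0$, and (4.3) holds with $k=T$ and $a=q/(2+q)$. For $T\ge2$, the measure $\mu$ dominates $\kappa_0/2$ times Lebesgue measure on the cube.

Divide the cube into $m^d$ equal subcubes. In each, place a rescaled copy of a fixed smooth bump, with height $c'm^{-s}$. Since $f_\star$ has Hölder norm less than $K$, every signed sum of these bumps belongs to $\mathscr F_\star$ when $c'$ is small. By the Varshamov–Gilbert bound [22, Lemma 2.9], for $m^d\ge8$ there are $2^{m^d/8}$ sign patterns that differ pairwise in at least $m^d/8$ places. The corresponding functions have norm at most $c'm^{-s}$ and pairwise distances $\gtrsim m^{-s}$.

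This verifies the packing condition of Proposition 6.1, which gives the order of $R(T)$ and (6.1). Finally, by (4.2), each of $\widehat f$ and $\widehat f^{\,\sf ind}$ can be coupled to $\widehat f^{\,\sf wn}_T$ with mean squared distance $O(T^{-\gamma}R(T))$. Gluing the two couplings along $\widehat f_T^{\,\sf wn}$ proves the last claim. ∎
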